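# Minimax Inference for Continuous Treatment Regimes under Bounded Variation: Covariates Take the Place of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the counterfactual mean outcome under a deterministic regime that assigns $T$ continuous doses. Estimators that smooth over the doses converge at rate $n^{-J/(2J+T)}$ when $J$ derivatives are available. We determine the minimax rate when the outcome regression and covariate densities are cadlag with bounded variation norm, as assumed by the highly adaptive lasso. No derivatives are required, and the unknown treatment density need only be bounded above and below. If each dose is a Lipschitz function of the past, with slope bounded away from zero in each of the $k$ covariates measured at its time point, then the minimax rate is exactly $\{(\log n)^{T-1}/n\}^{k/(2k+1)}$. The exponent increases to $1/2$ with the number of covariates. It does not depend on the horizon, although no Markov property is assumed. We also find the exact rate, including logarithms, for every affine regime, and construct finite sample confidence intervals of optimal order for every measurable regime. For the regimes first described, adding $J$ derivatives gives effective smoothness $\max(J,kT)$. Finally, we prove an oracle inequality for a super-learner and find the minimax regret for learning the regime, up to logarithmic factors.

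**Keywords**: Balancing weights, bounded variation, causal inference, continuous treatment, dynamic treatment regime, highly adaptive lasso, matroid, minimax rate, super-learning

# 1 Introduction

The mean outcome under a deterministic dose rule is not pathwise differentiable. Van der Laan and Luedtke (2016) estimate it by smoothing over the dose, and obtain the rate $n^{-J/(2J+1)}$ when the outcome regression has $J$ derivatives in the dose. Related smoothing underlies Chen, Zeng and Kosorok (2016), Bibaut and van der Laan (2017), Kallus and Zhou (2018), and Ai, Fang and Xie (2024). With $T$ time points and $J=2$, Kallus and Uehara (2020) obtain $n^{-2/(4+T)}$, and use a Markov assumption to remove $T$ from the exponent. Chen and Gao (2025) show that rates of this form are minimax for integrals of Hölder functions over submanifolds.

To control their nuisance estimators, van der Laan and Luedtke appeal to a second assumption: the regression is cadlag with bounded variation norm. We show that this assumption changes the rate itself. A rule that responds to $k$ continuous covariates can be evaluated as accurately as if the regression had $k$ derivatives in the dose, even when the regression is discontinuous. The reason is that the graph of such a rule puts mass only $O(\epsilon^k)$ in any cube of side $\epsilon$, while the variation norm limits the total interaction within all these cubes. To exploit this, one smooths over the covariates together with the doses.

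The closest statistical work is Mou et al. (2023), who give policy-dependent minimax bounds over reproducing kernel Hilbert balls, including a continuous treatment example. In analysis, traces of functions with mixed smoothness are known to depend on the orientation of the plane (Vybíral and Sickel, 2007). To our knowledge, the rates below are new. We credit the tools as we use them.

# 2 Formulation of the Estimation Problem

**Observed data:** The data are $n\ge3$ independent copies of $O=(X_1,A_1,\ldots,X_T,A_T,Y)\sim P$. The covariates are $X_t\in[0,1)^{d_t}$, the doses are $A_t\in[0,1)$, and small values of $Y\in[0,1]$ are preferred. We allow $d_t=0$, which covers drugs given simultaneously. Let $d=\sum_td_t\ge1$ and $D=d+T$. Write $Z\in[0,1)^D$ for all covariates and doses, and $\bar Z_t$ for the history through $A_t$. When convenient we write $z=(a,x)$.

**Statistical model:** A function $H$ is cadlag with finite variation norm if
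$$H(z)=\int 1\{z\ge u\}\,d\mu(u)\tag{1}$$
for a finite signed measure $\mu$ on $[0,1)^D$. The norm $\|H\|_v$ is the total variation of $\mu$ (Aistleitner and Dick, 2015; van der Laan, 2017). By (1), $\|H\|_\infty\le\|H\|_v$ and $\|HH'\|_v\le\|H\|_v\|H'\|_v$. The indicator of a half-open box has norm at most $2^D$.

Let $\bar Q(z)=E(Y\mid Z=z)$, and let $p_t$ and $g_t$ be the conditional densities of $X_t$ and $A_t$ given their entire past, with $p_t=1$ if $d_t=0$. For fixed $M\ge1$ and $\delta\in(0,1]$, the model $\mathcal M$ assumes
$$\|\bar Q\|_v\le M,\qquad \|p_t\|_v\le M,\qquad \delta\le g_t\le1/\delta .$$
Then $H_P=\bar Q\prod_tp_t$ satisfies $\|H_P\|_v\le M_1\equiv M^{T+1}$. The submodel $\mathcal M(J)$ also assumes that the partial derivatives of $a\mapsto H_P(a,x)$ of orders $1,\ldots,J$ are continuous and bounded by $M$. We set $\mathcal M(0)=\mathcal M$.

**Target parameters:** A regime $f=(f_1,\ldots,f_T)$ assigns each dose as a measurable function of the preceding covariates. Let $z_f(x)=(f(x),x)$, and let $\nu_f$ be the law of $z_f(U)$ for $U$ uniform on $[0,1)^d$. Under sequential randomization, the counterfactual mean is given by the G-computation formula (Robins, 1986):
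$$V_P(f)=\nu_fH_P\equiv\int H_P\,d\nu_f .$$
By right continuity, $P$ determines $H_P$ everywhere. We first seek the minimax risk
$$\mathcal R_n(f,J)=\inf_{\hat V}\sup_{P\in\mathcal M(J)}E_P|\hat V-V_P(f)|,\qquad \mathcal R_n(f)=\mathcal R_n(f,0),$$
and then a regime that makes $V_P(f)$ small.

The norms $\|\cdot\|_2$ and $\|\cdot\|_3$ and the volume $|R|$ of a region refer to Lebesgue measure. Unless stated otherwise, positive constants $c,C$ depend only on $D,M,\delta$, and on $J$ and $\kappa$ where these appear.

## 2.1 Organization of the paper

Section 3 reduces estimation and inference to a deterministic modulus. Section 4 contains the main theorem, which computes this modulus. Section 5 adds smoothness in the dose. Section 6 gives an oracle inequality for a super-learner, and Section 7 determines the minimax regret. Section 8 is a discussion. The Appendix treats arbitrary regimes and, for one time point, removes the variation bound on the covariate density.

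# 3 Statistical inference for the mean outcome under a given regime

## 3.1 A balancing estimator of smoothed parameters

For $w\in L^2([0,1)^D)$, let $\theta(w)=\int wH_P$. We estimate $\theta(w)$ by minimizing worst case imbalance, as in Armstrong and Kolesár (2021) and Hirshberg and Wager (2021). We do so one time point at a time, as in Viviano and Bradic (2021).

Let $dz_{>t}$ denote integration over the coordinates after $a_t$, and define
$$\phi_{t,u}(\bar z_t)=\int w(z)1\{z\ge u\}\,dz_{>t},\qquad \phi^-_{t,u}=\int\phi_{t,u}\,da_t .$$
Set $\omega_{0,i}=1$. For $t=1,\ldots,T$, let $\omega_t\in[0,\delta^{-t}]^n$ be the minimum norm minimizer of the convex function
$$\mathrm{Imb}_t(\omega)=\sup_u\Big|\frac1n\sum_{i=1}^n\big\{\omega_i\phi_{t,u}(\bar Z_{t,i})-\omega_{t-1,i}\phi^-_{t,u}(\bar Z_{t-1,i},X_{t,i})\big\}\Big| .$$
The estimator is $\theta_n(w)=n^{-1}\sum_i\omega_{T,i}w(Z_i)Y_i$.

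**Lemma 1** *For $P\in\mathcal M$, we have $E|\theta_n(w)-\theta(w)|\le C\|w\|_2/\sqrt n$. For each $\tau\ge1$ there is also an estimator $\theta^\tau_n(w)$ whose error is at most $C_1\|w\|_2\sqrt{\tau/n}$ with probability at least $1-\exp(-\tau)$.*

**Proof:** Let $Q_t=\int w\bar Q\prod_{s>t}p_s\,dz_{>t}$ and $Q_t^-=\int Q_t\,da_t$. Set $Q_0=\theta(w)$ and $Q^-_{T+1}=w(Z)Y$. Then $E(Q^-_{t+1}\mid\bar Z_t)=Q_t$. With $P_n$ denoting the sample average,
$$\theta_n(w)-\theta(w)=\sum_{t=0}^TP_n\,\omega_t(Q^-_{t+1}-Q_t)+\sum_{t=1}^TP_n(\omega_tQ_t-\omega_{t-1}Q_t^-).$$
Given $(\bar Z_{t,i})_{i\le n}$, the $t$-th term of the first sum averages independent centered variables. The weights and the density of $Z$ are bounded, so its second moment is at most $C\|w\|_2^2/n$.

Apply (1) to $\bar Q\prod_{s>t}p_s$. The $t$-th term of the second sum is then bounded in absolute value by
$$M_1\mathrm{Imb}_t(\omega_t)\le M_1\mathrm{Imb}_t(\omega^*),\qquad \omega_i^*=\frac{\omega_{t-1,i}}{g_t(A_{t,i}\mid \bar Z_{t-1,i},X_{t,i})}.$$
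Given $(\bar Z_{t-1,i},X_{t,i})_{i\le n}$, the summands in $\mathrm{Imb}_t(\omega^*)$ are independent and centered. Complete $\bar Z_{t,i}$ to $\tilde Z_i\in[0,1)^D$ with independent uniform coordinates. Symmetrization with Rademacher signs $\xi_i$ and Jensen's inequality give
$$E\,\mathrm{Imb}_t(\omega^*)\le\frac2nE\sup_u\Big|\sum_i\xi_i\omega_i^*w(\tilde Z_i)1\{\tilde Z_i\ge u\}\Big| .$$
Orthants form a VC class. Hence, for any fixed points $z^{(i)}$ and numbers $b_i$,
$$E\sup_u\Big|\sum_i\xi_ib_i1\{z^{(i)}\ge u\}\Big|\le C\Big(\sum_ib_i^2\Big)^{1/2}\tag{2}$$
(van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8). Since $\tilde Z_i$ has bounded density, the first claim follows.

For the second claim, take the median of the estimators from $\lceil8\tau\rceil$ disjoint subsamples of size $\lfloor n/\lceil8\tau\rceil\rfloor$. By Markov's inequality each exceeds the stated error with probability at most $1/4$, and Hoeffding's inequality gives the result. If $\lceil8\tau\rceil>n$, use the estimator $0$. □

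## 3.2 Minimax risk and confidence intervals for every regime

Following Donoho and Liu (1991), define the modulus
$$\Omega_f(\eta)=\sup\{\nu_fH:\ \|H\|_v\le1,\ \|H\|_2\le\eta\}.$$
It satisfies $\Omega_f(b\eta)\le b\,\Omega_f(\eta)$ for $b\ge1$. Define also
$$\mathrm{disc}_f(w)=\sup_u\Big|\nu_f([u,1))-\int_{[u,1)}w\Big| .$$
By (1), $|\nu_fH-\int wH|\le\|H\|_v\,\mathrm{disc}_f(w)$. Therefore, for every $w$,
$$\Omega_f(\eta)\le\mathrm{disc}_f(w)+\eta\|w\|_2.\tag{3}$$

**Theorem 1** *For every regime $f$,*
$$c\,\Omega_f(n^{-1/2})\le\mathcal R_n(f)\le C\,\Omega_f(n^{-1/2}).$$
*For $\tau\ge1$, there is an estimator $V_n^\tau(f)$ such that $V^\tau_n(f)\pm C_2\Omega_f(\sqrt{\tau/n})$ covers $V_P(f)$ with probability at least $1-\exp(-\tau)$ for all $P\in\mathcal M$. Every interval with coverage $0.95$ on $\mathcal M$ has worst case expected length at least $c\,\Omega_f(n^{-1/2})$. Both lower bounds hold even if $g_t=p_t=1$ is known.*

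**Proof:** Write $\Omega=\Omega_f(\eta)$. By scaling, $\nu_fH-(\Omega/\eta)\|H\|_2\le\Omega$ whenever $\|H\|_v\le1$. Apply the minimax theorem to $\nu_fH-\int wH$, with $w$ in the weakly compact ball $\|w\|_2\le\Omega/\eta$. We obtain $w$ with
$$\mathrm{disc}_f(w)\le\Omega,\qquad\eta\|w\|_2\le\Omega.$$
Lemma 1 now gives both upper bounds, with $C_2=C_1+M_1$.

For the lower bounds, let $Z$ be uniform and $Y$ binary. Compare $\bar Q=1/2$ with $\bar Q=1/2+H/4$, where $\|H\|_v\le1$ and $\|H\|_2\le n^{-1/2}$. The two samples have Kullback–Leibler divergence at most $1/4$, and so total variation distance below $0.36$. The targets differ by $|\nu_fH|/4$. Le Cam's two point argument bounds the risk. A valid interval contains both targets with probability at least $0.9-0.36$ under the first law, which bounds its expected length. □

# 4 Exact minimax rates

## 4.1 Two invariants of a regime

Consider an affine regime, and let $v_j\in\mathbb R^d$ be the gradient of the $j$-th coordinate of $z_f(x)$. If some dose is constant, indicators of thin slabs show that $\Omega_f\ge1/2$, so no uniformly consistent estimator exists. We therefore assume that every $v_j\ne0$.

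For $S\subset\{1,\ldots,D\}$, let $r(S)$ be the rank of $\{v_j:j\in S\}$. Define
$$\gamma=\max_{S\ne\emptyset}\frac{|S|}{r(S)}>1 .$$
Call the maximizing sets *critical*, and let $q$ be the largest number of sets in a strictly increasing chain of critical sets. The number $\gamma$ is the fractional covering number of the matroid of $v$ (see Edmonds, 1965). The same quantities arise for log canonical thresholds of hyperplane arrangements (Kosta and Windisch, 2024). Our proofs do not use either theory.

Call $B$ a *basis* if $|B|=r(B)=d$. An arbitrary regime $f$ is *$\kappa$-spread relative to $v$* if the marginal of $\nu_f$ on every basis has a density bounded by $\kappa$. An affine regime is spread relative to its own gradients.

A regime is *$(k,\kappa)$-responsive* if $d_t\ge k\ge1$ for all $t$ and the following holds for all $t$ and $j\le k$: with all other covariates fixed, $f_t$ maps a uniform $x_{tj}$ to a variable with density at most $\kappa$. It suffices that $f_t$ be monotone in $x_{tj}$ with absolute slope at least $1/\kappa$. Its dependence on the remaining covariates is arbitrary.

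Responsive regimes are $\kappa^T$-spread relative to the affine regime $a_t=k^{-1}\sum_{j\le k}x_{tj}$. Indeed, a basis omits one coordinate from each *block* $\{x_{t1},\ldots,x_{tk},a_t\}$, and the density bound follows by conditioning in time order. The critical sets are the nonempty unions of blocks, so $\gamma=1+1/k$ and $q=T$.

## 4.2 The main theorem

**Theorem 2**

*(a) For every affine regime with no constant dose,*
$$\mathcal R_n(f)\asymp\Big\{\frac{(\log n)^{q-1}}n\Big\}^{1/(1+\gamma)},$$
*with constants that may also depend on $v$.*

*(b) Let $d_t=k$ for all $t$. Suppose $f$ is $\kappa$-Lipschitz in the maximum norm. Suppose also that each $f_t$ is monotone in each $x_{tj}$, in a direction depending only on $(t,j)$, with absolute slope at least $1/\kappa$. Then*
$$\mathcal R_n(f)\asymp\Big\{\frac{(\log n)^{T-1}}n\Big\}^{k/(2k+1)}.$$

*(c) If $f$ is $\kappa$-spread relative to $v$, then for $\eta\le1/2$,*
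$$\Omega_f(\eta)\le C\eta^{2/(1+\gamma)}\log^{q-1}(1/\eta).$$
*In particular, $\mathcal R_n(f)\le Cn^{-k/(2k+1)}(\log n)^{T-1}$ for every $(k,\kappa)$-responsive regime.*

By Theorem 1, the rates in (a) and (b) are also the optimal lengths of confidence intervals. Some instances of (a) are as follows.

| Affine regime | $\gamma$ | $q$ | Minimax rate |
|---|---|---|---|
| One dose using $k$ covariates | $1+1/k$ | $1$ | $n^{-k/(2k+1)}$ |
| $T$ doses, each using its own $k$ covariates | $1+1/k$ | $T$ | $\{(\log n)^{T-1}/n\}^{k/(2k+1)}$ |
| $T$ generic doses using the same $k$ covariates | $1+T/k$ | $1$ | $n^{-k/(2k+T)}$ |

The proof occupies the rest of this section. We index resolutions by $\ell\in\{0,1,\ldots\}^D$ and write $|\ell|=\sum_j|\ell_j|$. For $m\ge1$, let $\Lambda_m(\ell)=\{j:\ell_j\ge m\}$. Define
$$\beta(\ell)=\sum_{m\ge1}r(\Lambda_m(\ell)),\qquad e(\ell)=\#\{m:\Lambda_m(\ell)\text{ is nonempty and not critical}\}.$$
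Given an ordering of the coordinates, its *greedy basis* consists of those $j$ for which $v_j$ is not in the span of its predecessors.

**Lemma 2** *If $B$ is the greedy basis of an ordering in which $\ell_j$ is nonincreasing, then $\sum_{j\in B}\ell_j=\beta(\ell)$. Moreover, $\beta(\ell)\ge|\ell|/\gamma+c\,e(\ell)$. For every $b>0$,*
$$\sum_{|\ell|=N}2^{-b\,e(\ell)}\le C_b(N+1)^{q-1}.$$

**Proof:** Each $\Lambda_m$ is an initial segment of the ordering, so $|B\cap\Lambda_m|=r(\Lambda_m)$. Summing over $m$ gives the first claim. The second holds because $r(S)-|S|/\gamma$ vanishes on critical sets and is positive on the finitely many other nonempty sets.

For the third, fix one of the $D!$ orderings. Then $\ell$ is determined by the number of times each initial segment occurs among the $\Lambda_m$. At most $q$ segments are critical. Given the counts of the noncritical segments, the equation $|\ell|=N$ leaves at most $(N+1)^{q-1}$ choices for the others. The noncritical counts add up to $e(\ell)$, so summing over them gives convergent geometric series. □

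## 4.3 Smoothing the regime in all coordinates

We use a hyperbolic cross construction (see Dũng, Temlyakov and Ullrich, 2018) with one-sided kernels. The sides will be chosen in Section 4.4.

Let $K$ be a smooth probability density supported in $[1,2]$, and let $s\in\{-1,1\}^D$. Put $K_{j,i}(y)=2^iK(2^is_jy)$. Let $\Delta_{j,0}=K_{j,0}$ and $\Delta_{j,i}=K_{j,i}-K_{j,i-1}$ for $i\ge1$. With $\Delta_\ell(y)=\prod_j\Delta_{j,\ell_j}(y_j)$ and $L\ge1$, define
$$w_L(z')=\sum_{|\ell|\le L}\int\Delta_\ell(z-z')\,d\nu_f(z).$$
The estimator is $\theta_n(w_L)$, with $w_L$ restricted to the unit cube. Its bias is governed by the boxes
$$I_\ell(u)=\{z\in[0,1)^D:\ 2^{-\ell_j}\le s_j(z_j-u_j)\le2^{2-\ell_j}\text{ whenever }\ell_j\ge1\}.$$

**Lemma 3** *If $f$ is $\kappa$-spread relative to $v$, then $\nu_f(I_\ell(u))\le C2^{-\beta(\ell)}$, and*
$$\mathrm{disc}_f(w_L)\le2^D\sup_{u\in[0,1]^D}\sum_{|\ell|>L}\nu_f(I_\ell(u)),\qquad \|w_L\|_2^2\le C2^{L(1-1/\gamma)}L^{q-1}.$$

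**Proof:** The first claim follows from the density bound on the basis in Lemma 2.

Let $\psi_{j,i}(y)=\int_{-\infty}^y\Delta_{j,i}$. Then $|\psi_{j,i}|\le1$, and for $i\ge1$ it vanishes unless $2^{-i}\le s_jy\le2^{2-i}$. For $y\ne0$ we have $\sum_i\psi_{j,i}(y)=1\{y>0\}$, with at most four nonzero terms. Every coordinate belongs to a basis, so the univariate marginals of $\nu_f$ have no atoms. Hence
$$\nu_f\{z\ge u\}-\int_{z'\in\mathbb R^D,\,z'\ge u}w_L=\sum_{|\ell|>L}\int\prod_j\psi_{j,\ell_j}(z_j-u_j)\,d\nu_f(z).$$
The $\ell$-th term is at most $\nu_f(I_\ell(u))$ in absolute value. The box $[u,1)$ is a signed sum of $2^D$ orthants with vertices in $[0,1]^D$. This gives the second claim.

For the third, take Fourier transforms. We have $|\hat\Delta_{j,0}(\xi)|\le C/(1+\xi^2)$, and $|\hat\Delta_{j,i}(\xi)|\le C\min(|2^{-i}\xi|,|2^{-i}\xi|^{-2})$ for $i\ge1$. Thus $\sum_\ell|\hat\Delta_\ell|\le C$, and
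$$\Big|\sum_{|\ell|\le L}\hat\Delta_\ell(\xi)\Big|^2\le C\sum_{|\ell|\le L}\prod_j\frac1{1+4^{-\ell_j}\xi_j^2}.$$
By Plancherel's identity and the Fourier transform of the Cauchy density,
$$\|w_L\|_2^2\le C\sum_{|\ell|\le L}2^{|\ell|}\iint\exp\Big(-\sum_j2^{\ell_j}|z_j-z_j'|\Big)\,d\nu_f(z)\,d\nu_f(z').$$
Keep in the exponent only the coordinates of the basis in Lemma 2. The double integral is then at most $C2^{-\beta(\ell)}$. Summing with Lemma 2, and using $\gamma>1$, completes the proof. □

**Proof of Theorem 2(c):** For any choice of signs, Lemmas 2 and 3 give $\mathrm{disc}_f(w_L)\le C2^{-L/\gamma}L^{q-1}$. Take $2^{-L(1+1/\gamma)}\asymp\eta^2$ in (3). □

## 4.4 Removing the logarithm from the bias

The factor $L^{q-1}$ appears in this bias bound because many resolutions can contribute at one point $u$. A suitable choice of sides prevents this.

**Lemma 4** *In cases (a) and (b), the signs $s$ can be chosen so that*
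$$\sup_{u\in[0,1]^D}\ \sum_\ell2^{|\ell|/\gamma}\,\nu_f(I_\ell(u))\le C.\tag{4}$$

**Proof in case (a):** The function $\gamma r(S)-|S|$ is nonnegative and submodular, so its zeros are closed under union and intersection. Let $S^*$ be the union of all critical sets. For $j\in S^*$, let $S(j)$ be the smallest critical set containing $j$.

Partition $S^*$ into classes $E$ according to the value of $S(j)$, and denote this value by $S(E)$. Order the classes by nondecreasing $|S(E)|$. Every element of $S(E)\setminus E$ then belongs to an earlier class.

In a critical set, each vector lies in the span of the others. Otherwise deleting it would make $\gamma r(S)-|S|$ equal to $1-\gamma<0$. A generic combination of the resulting linear relations gives, for each class $E$, a relation
$$\sum_{j\in S(E)}c^E_jv_j=0\quad\text{with every }c^E_j\ne0.\tag{5}$$
Set $s_j=\operatorname{sign}(c_j^E)$ for $j\in E$, and $s_j=1$ outside $S^*$.

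Fix $u$, and call $\ell$ *active* if $I_\ell(u)$ meets the graph of $f$. By Lemmas 2 and 3, an active $\ell$ contributes at most $C2^{-c\,e(\ell)}$ to (4), and the others contribute nothing. It suffices to show that at most $C(1+e)^{2D}$ active $\ell$ have $e(\ell)=e$.

Counting noncritical sets $\Lambda_m$ gives
$$\ell_j\le e\quad(j\notin S^*),\qquad \ell_j\le\ell_i+e\quad(j\in S^*,\ i\in S(j)).\tag{6}$$
For the second inequality, note that if $\ell_i<m\le\ell_j$, then $\Lambda_m$ contains $j$ but not $i$, and so is not critical.

We now choose $\ell$ class by class. For the current class $E$, let
$$\mu=\min_{j\in E}\ell_j,\qquad\mu'=\min_{j\in S(E)\setminus E}\ell_j,$$
with $\mu'=\infty$ if the latter set is empty. The value $\mu'$ is already determined. By (6), $\mu\le\mu'+e$, and the entries of $\ell$ on $E$ lie in $[\mu,\mu+e]$.

By (5), the sum $\sum_{j\in S(E)}c_j^E(z_j-u_j)$ has a constant value $b$ on the graph. This value depends only on $u$ and $E$. Suppose $1\le\mu\le\mu'-C_0$, and evaluate the sum at a point of the graph in $I_\ell(u)$. By the choice of signs, all terms with $j\in E$ are positive, and their total is of order $2^{-\mu}$. The remaining terms total at most $C2^{-\mu'}$ in absolute value. For $C_0$ large this forces $b\asymp2^{-\mu}$, which leaves a bounded number of values of $\mu$.

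In all other cases, $\mu=0$ or $\mu'-C_0<\mu\le\mu'+e$. Hence there are at most $C(1+e)^{1+|E|}$ choices on $E$. Multiplying over the classes and the coordinates outside $S^*$ gives the required count.

**Proof in case (b):** Give $x_{tj}$ the sign of the slope of $f_t$ in that coordinate, and give $a_t$ the sign $-1$. Extend $f$ continuously to the closed cube. Fix $u$ and the covariates $\bar x_{t-1}$ before time $t$. Let $\ell^t$ be the part of $\ell$ in block $t$, and let $\mu$ be its smallest entry.

The set of $x_t$ satisfying the constraints of $I_\ell(u)$ in block $t$ has measure at most $C2^{-(|\ell^t|-\mu)}$. Suppose this set is nonempty and $\mu\ge1$. Changing the coordinates of $x_t$ to those of $u$ one at a time shows that
$$u_{a_t}-f_t(\bar x_{t-1},u_{x_t})\asymp\sum_{j\in\text{block }t}s_j(z_j-u_j)\asymp2^{-\mu}.$$
The left side does not depend on $\ell^t$, so only a bounded number of values of $\mu$ occur. For each value, including $\mu=0$, summing over the $\ell^t$ with smallest entry $\mu$ gives
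$$\sum_{\ell^t}2^{|\ell^t|k/(k+1)}2^{-(|\ell^t|-\mu)}=\sum_{\ell^t}\prod_j2^{-(\ell^t_j-\mu)/(k+1)}\le C .$$
The function $\sum_\ell2^{|\ell|/\gamma}1_{I_\ell(u)}$ factors over blocks. Integrating successively over $x_T,\ldots,x_1$ proves (4). □

**Proof of the upper bounds in Theorem 2(a,b):** Lemmas 3 and 4 give $\mathrm{disc}_f(w_L)\le C2^{-L/\gamma}$. Choose a positive multiple $L$ of $D!$ with
$$2^{-L(1+1/\gamma)}\asymp(\log n)^{q-1}/n.\tag{7}$$
Then $L\asymp\log n$ and $\|w_L\|_2/\sqrt n\le C2^{-L/\gamma}$. By Lemma 1, the risk of $\theta_n(w_L)$ is at most $C2^{-L/\gamma}$, which is the stated rate. □

## 4.5 The matching lower bound

**Proof of the lower bounds in Theorem 2(a,b):** Take a chain $S^1\subsetneq\cdots\subsetneq S^q$ of critical sets, an ordering in which they are initial segments, and its greedy basis $B$. In case (b), use time order and let $S^t$ consist of the first $t$ blocks, so that $B$ is the set of covariates. In both cases, on the graph, each $z_j$ with $j\notin B$ equals a Lipschitz function $\lambda_j$ of the basis coordinates preceding it.

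With $L$ as in (7), let $\mathcal L$ consist of all $\ell=\sum_im_i1_{S^i}$ with nonnegative integers $m_i$ and $|\ell|=L$. Since $D!$ divides $L$, we have $\#\mathcal L\ge cL^{q-1}$. For $\ell\in\mathcal L$, let $U_\ell$ be the union of the dyadic boxes with sides $2^{-\ell_j}$ that meet the graph.

The entries of $\ell$ are nonincreasing in our ordering. Therefore $|z_j-\lambda_j(z_B)|\le C2^{-\ell_j}$ on $U_\ell$ for all $j\notin B$. For $\ell,\ell'\in\mathcal L$, every nonempty $\Lambda_m(\ell\vee\ell')$ belongs to the chain, so $\beta(\ell\vee\ell')=|\ell\vee\ell'|/\gamma$. Integrating first over the coordinates outside $B$ gives
$$|U_\ell\cap U_{\ell'}|\le C2^{-(1-1/\gamma)|\ell\vee\ell'|}=C2^{-(1-1/\gamma)(L+|\ell-\ell'|/2)}.\tag{8}$$
In particular, $U_\ell$ consists of $2^L|U_\ell|\le C2^{L/\gamma}$ boxes. Put
$$H=\frac{c\,2^{-L/\gamma}}{\#\mathcal L}\sum_{\ell\in\mathcal L}1_{U_\ell}.$$
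Then $\nu_fH=c2^{-L/\gamma}$. For $c$ small, $\|H\|_v\le1$, and summing (8) over $\ell$ and $\ell'$ gives
$$\|H\|_2^2\le Cc^2\,2^{-L(1+1/\gamma)}/\#\mathcal L\le1/n .$$
Theorem 1 completes the proof. □

# 5 Combining bounded variation with smoothness in the dose

**Theorem 3** *Let $d_t=k$ for all $t$, and let $J^*=\max(J,d)$. If $f$ is $(k,\kappa)$-responsive and $\kappa$-Lipschitz, then*
$$c\,n^{-J^*/(2J^*+T)}\le\mathcal R_n(f,J)\le C\,n^{-J^*/(2J^*+T)}(\log n)^{T-1}.$$
*The logarithm can be omitted when $J\ge d$.*

For one time point the rate is exactly $n^{-J^*/(2J^*+1)}$. Thus the usual rate $n^{-J/(2J+1)}$ is polynomially suboptimal in this model whenever the rule responds to more than $J$ covariates.

**Proof:** For $J\le d$, use Theorem 2(c) and the identity $k/(2k+1)=d/(2d+T)$.

For $J\ge1$ and dyadic $\epsilon$, let $\Pi_\epsilon$ be the $L^2$ projection, in the doses, onto piecewise polynomials of degree below $J$ on cubes of side $\epsilon$. Its kernel is bounded by $C\epsilon^{-T}$ and vanishes between different cubes. Taylor's theorem gives $\|\Pi_\epsilon H_P-H_P\|_\infty\le C\epsilon^J$. The weight $w(a,x)=\Pi_\epsilon(f(x),a)$ satisfies $\theta(w)=\nu_f\Pi_\epsilon H_P$ and $\|w\|_2^2\le C\epsilon^{-T}$. Lemma 1 with $\epsilon\asymp n^{-1/(2J+T)}$ gives the rate $n^{-J/(2J+T)}$.

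For the lower bound, partition the covariate space into $m^d$ equal cubes, where $m=\lceil\epsilon^{-J^*/d}\rceil\ge1/\epsilon$. Let $x^\circ$ be the center of the cube containing $x$. Let $\varphi:\mathbb R^T\to[0,1]$ be a product of smooth unimodal functions, equal to one on $[-1,1]^T$ and zero outside $(-2,2)^T$. Define
$$G_f(a,x)=\epsilon^{J^*}\varphi\Big(\frac{a-f(x^\circ)}{\kappa\epsilon}\Big).\tag{9}$$
Then $\|G_f\|_v\le2^Dm^d\epsilon^{J^*}\le4^D$, and the dose derivatives up to order $J$ are bounded. Also $\nu_fG_f=\epsilon^{J^*}$ and $\|G_f\|_2^2\le C\epsilon^{2J^*+T}$. Apply the two point argument of Theorem 1 with $H=cG_f$ and $\epsilon=n^{-1/(2J^*+T)}$. □

# 6 An oracle inequality for the super-learner

Let $f^1,\ldots,f^N$, $N\ge2$, be candidate regimes. They may be fitted on an independent training sample, on which we condition. For $\alpha\in(0,1/2]$, put $\tau=\log(N/\alpha)$ and $\eta=\sqrt{\tau/n}$. As in pessimistic policy selection (Swaminathan and Joachims, 2015), we minimize the upper confidence bound:
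$$m_n=\arg\min_m\{V_n^\tau(f^m)+C_2\Omega_{f^m}(\eta)\}.$$

**Theorem 4** *For $P\in\mathcal M$, with probability at least $1-\alpha$,*
$$V_P(f^{m_n})\le\min_m\{V_P(f^m)+2C_2\Omega_{f^m}(\eta)\}.$$
*For each $(k,\kappa)$-responsive candidate, the remainder is at most $C\{\log(N/\alpha)/n\}^{k/(2k+1)}(\log n)^{T-1}$.*

**Proof:** All $N$ intervals of Theorem 1 cover with probability at least $1-\alpha$. On this event $V_P(f^{m_n})$ is at most the smallest upper confidence bound, which gives the inequality. Now apply Theorem 2(c), or $\Omega_f\le1$ if $\eta>1/2$. □

The leading constant is one, and no smoothness is required. Theorem 6 below shows that, for fixed $\alpha<1/8$ and $\log N\le n^{k/(3k+1)}$, the remainder is optimal up to the factor $(\log n)^{T-1}$.

# 7 An estimator achieving the minimax regret

## 7.1 Evaluating all regimes simultaneously

We threshold tensor Haar coefficients (Donoho and Johnstone, 1994; Neumann, 2000), estimating each coefficient by Lemma 1.

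In one dimension, level $0$ is the constant function. Level $i\ge1$ consists of the functions equal to $\pm1$ on the two halves of a dyadic interval of length $2^{1-i}$. The supports $R_\chi$ of the tensor products $\chi$ at level $\ell$ partition the cube. Put $c_\chi(H)=\int H\chi/|R_\chi|$ and $L=\lceil\log_2n\rceil$. The expansion $H^L$ over levels with $\max_j\ell_j\le L$ averages $H$ on cubes of side $2^{-L}$.

An orthant indicator has at most one nonzero coefficient per level, of absolute value at most one. It differs from its averaged version only on $D$ dyadic slabs of width $2^{-L}$. By (1), therefore,
$$\sum_{\chi\text{ at level }\ell}|c_\chi(H)|\le\|H\|_v,\tag{10}$$
$$\nu_f|H-H^L|\le D\|H\|_v\max_{\text{slabs}}\nu_f(\text{slab}),\qquad\|H-H^L\|_3\le\|H\|_v(D/n)^{1/3}.\tag{11}$$

Let $\tau=(D+1)\log(2n)$ and $\lambda_\chi=C_1\{\tau/(n|R_\chi|)\}^{1/2}$. Soft threshold $\theta_n^\tau(\chi)/|R_\chi|$ at $\lambda_\chi$ to obtain $\hat c_\chi$. Set $\hat H=\sum_\chi\hat c_\chi\chi$, summing over the same levels as in $H^L$.

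**Theorem 5** *For $P\in\mathcal M$, the following hold with probability at least $1-1/n$.*

*(a) Simultaneously for all regimes that are $\kappa$-spread relative to $v$,*
$$|\nu_f\hat H-V_P(f)|\le C(\log n/n)^{1/(2+\gamma)}(\log n)^{q-1}.$$

*(b) If $P\in\mathcal M(J)$, $J\ge1$ and $\epsilon\asymp n^{-1/(3J+T)}$, then simultaneously for all measurable regimes,*
$$|\nu_f\Pi_\epsilon\hat H-V_P(f)|\le Cn^{-J/(3J+T)}(\log n)^{D+1}.$$

*In either case, if $\hat f$ minimizes the estimated value to within $1/n$ over a class $\mathcal F$ of such regimes, then its expected regret $EV_P(\hat f)-\inf_{f\in\mathcal F}V_P(f)$ satisfies a bound of the same order.*

No entropy condition is imposed on $\mathcal F$. For responsive regimes the exponent in (a) is $k/(3k+1)\ge1/4$, whatever the horizon.

**Proof:** There are at most $(2n)^D$ coefficients. With probability at least $1-1/n$, each is estimated within $\lambda_\chi$ before thresholding. On this event,
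$$|\hat c_\chi-c_\chi|\le\min(|c_\chi|,2\lambda_\chi),\qquad c_\chi=c_\chi(H_P).$$
Let $\mathcal E_\ell$ be the level $\ell$ part of $\hat H-H_P^L$.

(a) Let $\rho=(\log n/n)^{1/(2+\gamma)}$ and $N_0=\gamma\log_2(1/\rho)$. We have $\nu_f(R_\chi)\le C2^{-\beta(\ell)}$ and $|R_\chi|\ge2^{-|\ell|}$. Hence (10) and Lemma 2 give
$$\nu_f|\mathcal E_\ell|\le C\rho\min\big\{2^{-(|\ell|-N_0)/\gamma-c\,e(\ell)},\ 2^{(|\ell|-N_0)/2}\big\}.$$
For $|\ell|\ge N_0$, use the first bound. For $|\ell|<N_0$, use the geometric mean with weights $1/4$ and $3/4$, which is at most $2^{-(N_0-|\ell|)/8-c\,e(\ell)/4}$. By Lemma 2, the sum over $\ell$ is at most $C\rho(\log n)^{q-1}$. By (11), truncation adds $C/n$.

(b) By (10),
$$\|\mathcal E_\ell\|_3^3\le4\sum_{\chi\text{ at level }\ell}|c_\chi|\lambda_\chi^2|R_\chi|\le C\log n/n.$$
With (11), this gives $\|\hat H-H_P\|_3\le Cn^{-1/3}(\log n)^{D+1}$. By Hölder's inequality, $\sup_a|\Pi_\epsilon G(a,x)|\le C\epsilon^{-T/3}\|G(\cdot,x)\|_3$ for any $G$. Therefore
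$$\int\sup_a|\Pi_\epsilon\hat H-H_P|(a,x)\,dx\le C\epsilon^J+C\epsilon^{-T/3}\|\hat H-H_P\|_3,$$
which proves (b).

The regret is at most twice the uniform error plus $1/n$ on this event, and at most one otherwise. □

## 7.2 Lower bounds for selection and learning

**Theorem 6** *Let $d_t=k$ for all $t$, and let $J^*=\max(J,d)$. For every $N\ge2$, there is a library of at most $N$ regimes, all $(k,8k)$-responsive, with the following property. For every estimated regime $\hat f$, inside the library or not, there is $P\in\mathcal M(J)$ such that, with probability at least $1/8$,*
$$V_P(\hat f)-\min_mV_P(f^m)\ge c\min\big\{(\log N/n)^{J^*/(2J^*+T)},\ n^{-J^*/(3J^*+T)}\big\}.$$
*If $J\ge1$ and the library need not be responsive, the same holds with $J$ in place of $J^*$, for any $d_1,\ldots,d_T$.*

Theorems 5 and 6 determine the minimax regret up to logarithmic factors. Against all $(k,\kappa)$-responsive regimes, with $d_t=k$ and $\kappa\ge8k$, it is $n^{-J^*/(3J^*+T)}$. Against all regimes, it is $n^{-J/(3J+T)}$ for $J\ge1$. For comparison, van der Laan and Luedtke (2016) obtain an exponent near $1/4$ for $T=1$ and large $J$ and $d$. They place the variation bound on the optimal rule, whereas we place it on the regression.

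**Proof:** Put
$$b=\min\{\lfloor\log_2N\rfloor,\ \lfloor n^{J^*/(3J^*+T)}\rfloor\},\qquad\epsilon=\tfrac18(b/n)^{1/(2J^*+T)}.$$
The partition used in (9) has at least $\epsilon^{-J^*}\ge b$ cubes. Split them into $b$ groups, each of volume at most $2/b$, and let $i(x)$ be the group containing $x$.

Let $f^0_t(x)=(4k)^{-1}\sum_jx_{tj}$. For $\sigma\in\{0,1\}^b$, obtain $f^\sigma$ by adding $\sigma_{i(x)}/2$ to the last dose. Along any $x_{tj}$, the dose takes its values from at most two affine functions of slope $1/(4k)$. So $f^\sigma$ is $(k,8k)$-responsive.

Under $P_\sigma$, let $Z$ be uniform and let $Y$ be binary with mean $1/2-c_0G_{f^\sigma}$, using $\kappa=1$ in (9). For small $c_0$ we have $P_\sigma\in\mathcal M(J)$. Changing one bit of $\sigma$ gives a sample divergence of at most $Cc_0^2n\epsilon^{2J^*+T}/b$. We may therefore assume that the corresponding total variation distance is at most $1/2$.

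The regime $f^\sigma$ attains the smallest conditional mean, $1/2-c_0\epsilon^{J^*}$, at every $x$. Let $\hat\sigma(x)=1\{\hat f_T(x)>f_T^0(x^\circ)+1/4\}$. If $\hat\sigma(x)\ne\sigma_{i(x)}$, then $G_{f^\sigma}(\hat f(x),x)=0$, because $2\epsilon\le1/4$. The regret is therefore at least $c_0\epsilon^{J^*}F$, where $F$ is the volume of the set of such $x$.

As in Assouad's lemma, for each $x$ pair the vectors $\sigma$ that differ only in bit $i(x)$. This shows that the average over $\sigma$ of $E_\sigma F$ is at least $1/4$. Since $F\le1$, some $\sigma$ has $P_\sigma(F\ge1/8)\ge1/8$.

For the last claim take $f^0=0$ and replace $J^*$ by $J$. The regimes are then constant on cubes, so the inequality $m\ge1/\epsilon$ is not needed. □

# 8 Discussion

Under bounded variation, the difficulty of evaluating a continuous treatment regime depends on the position of its graph relative to the coordinate axes. A static regime cannot be evaluated uniformly without further assumptions. A regime that responds to $k$ new covariates at each time point can be evaluated with exponent $k/(2k+1)$, and the best such regime can be learned with exponent $k/(3k+1)$.

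These conclusions have limits. The covariates that improve the rate must be continuous. Regimes that are constant on boxes, such as regression trees, still need smoothness in the dose. Our constants may grow exponentially with $D$, and the confidence intervals and thresholds use the bounds $M$ and $\delta$. We have not determined the exact logarithmic factors in the minimax regret, or addressed the cost of optimizing over a class of regimes.

# Appendix

## A An explicit rate for an arbitrary regime

For $m>0$, define
$$W_f(m)=\sup_\ell\sum_{R:\ \nu_f(R)>m}\frac{\nu_f(R)^2}{|R|},\qquad\rho_n(f)=\inf\{m>0:W_f(m)\le nm^2\},$$
where $R$ ranges over the dyadic boxes with sides $2^{-\ell_j}$.

**Theorem 7** *For every measurable regime, $c\rho_n(f)\le\mathcal R_n(f)\le C\rho_n(f)(\log n)^D$.*

**Proof:** If $m<\rho_n(f)$, the sum for some $\ell$ has a value $W>nm^2$. Using the boxes in that sum, put
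$$H=2^{-D}\frac mW\sum_R\frac{\nu_f(R)}{|R|}1_R.$$
Then $\|H\|_v\le1$, $\|H\|_2^2\le m^2/W\le1/n$ and $\nu_fH=2^{-D}m$. Theorem 1 gives the lower bound.

Now let $m=2\rho_n(f)$, so that $W_f(m)\le nm^2$. Every dyadic slab of width $2^{-L}\le1/n$ then has mass at most $m$. Let $w=\sum_\chi(\nu_f\chi)\chi/|R_\chi|$, summing over the Haar functions used in $H^L$ that have $\nu_f(R_\chi)>m$. By orthogonality, $\|w\|_2^2\le(L+1)^Dnm^2$. By (10) and (11), $\mathrm{disc}_f(w)\le\{D+(L+1)^D\}m$. Apply (3) and Theorem 1. □

This covers rules whose slopes vanish in places. Let $T=1$, and let $f$ be continuously differentiable with at most $b$ monotone pieces along every line parallel to one of the first $k$ axes. Suppose that
$$\Theta=\int\prod_{j\le k}|\partial_jf|^{-1/k}\,dx<\infty.$$
For a box $R$, let $\Theta(R)$ be the part of this integral over $\{z_f(x)\in R\}$, and let $R_j$ be the side of $R$ along $x_j$. A change of variables gives $\int_{z_f(x)\in R}|\partial_jf|\le b|R|/|R_j|$. By Hölder's inequality,
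$$\frac{\nu_f(R)^2}{|R|}\le b\,\Theta(R)\prod_{j\le k}|R_j|^{-1/k}\le b\,\Theta(R)\,\nu_f(R)^{-1/k}.$$
Hence $W_f(m)\le b\Theta m^{-1/k}$ and $\rho_n(f)\le(b\Theta/n)^{k/(2k+1)}$. For $k\ge2$, an example is $f(x)=k^{-1}\sum_{j\le k}(x_j-1/2)^2$.

## B One time point with a rough covariate density

**Theorem 8** *Let $T=1$, and replace $\|p_1\|_v\le M$ in the model by $\delta\le p_1\le1/\delta$. For every $(k,\kappa)$-responsive rule, $E\bar Q(f(X),X)$ can be estimated with risk at most $Cn^{-k/(2k+1)}$.*

The lower bounds in Theorem 2 use $p_1=1$, so they apply to this model as well.

**Proof:** Use $n^{-1}\sum_i\omega_iY_i$, where $\omega\in\mathbb R^n$ minimizes
$$\sup_u\Big|\frac1n\sum_i\big(\omega_i1\{Z_i\ge u\}-1\{z_f(X_i)\ge u\}\big)\Big|+\frac1n\Big(\sum_i\omega_i^2\Big)^{1/2}.$$
Conditioning on the $Z_i$ and applying (1) bounds the risk by $n^{-1/2}$ plus $M$ times the expected minimum of this criterion.

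The law $\nu$ of $z_f(X)$ has marginal densities at most $\kappa/\delta$ on every basis. This is the only property used in the proof of Theorem 2(c). There is therefore a $w$ for which both the discrepancy from $\nu$ and $\|w\|_2/\sqrt n$ are at most $Cn^{-k/(2k+1)}$. Evaluate the criterion at $\omega_i=w(Z_i)/\{p_1(X_i)g_1(A_i\mid X_i)\}$. By symmetrization and (2), its expectation is at most that discrepancy plus $C(1+\|w\|_2)/\sqrt n$. □

# References

Ai, C., Fang, Y. and Xie, H. (2024). Data-driven policy learning for continuous treatments. arXiv:2402.02535.

Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arithmetica* 167.

Armstrong, T. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Bibaut, A. and van der Laan, M. (2017). Data-adaptive smoothing for optimal-rate estimation of possibly non-regular parameters. arXiv preprint.

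Chen, G., Zeng, D. and Kosorok, M. (2016). Personalized dose finding using outcome weighted learning. *Journal of the American Statistical Association* 111.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, III. *Annals of Statistics* 19.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

Edmonds, J. (1965). Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards* 69B.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Kallus, N. and Uehara, M. (2020). Doubly robust off-policy value and gradient estimation for deterministic policies. arXiv:2006.03900.

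Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. arXiv:1802.06037.

Kosta, D. and Windisch, D. (2024). Classification of real hyperplane singularities by real log canonical thresholds. arXiv:2411.13392.

Mou, W., Ding, P., Wainwright, M. and Bartlett, P. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Neumann, M. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statistica Sinica* 10.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

Swaminathan, A. and Joachims, T. (2015). Batch learning from logged bandit feedback through counterfactual risk minimization. *Journal of Machine Learning Research* 16.

van der Laan, M. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *International Journal of Biostatistics* 13.

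van der Laan, M. and Luedtke, A. (2016). Ensemble super learning of the optimal treatment rule for a continuous treatment, and inference for its counterfactual mean outcome. Manuscript.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time. arXiv preprint.

Vybíral, J. and Sickel, W. (2007). Traces of functions with a dominating mixed derivative in $\mathbb R^3$. *Czechoslovak Mathematical Journal* 57.
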